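\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\calA}{\mathcal A}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\bfA}{\mathbf A}
\newcommand{\bfT}{\mathbf T}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the multilinear rank theorem\\ for antisymmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textit{Key words:} antisymmetric tensor, multilinear rank, matricization, Slater determinant.

\vspace{1ex}
\textit{AMS subject classification.} 15A69, 15A75

\begin{abstract}
A real antisymmetric $n\times\cdots\times n$ tensor of order $d\ge3$ and multilinear rank $r$ exists exactly when $r\le n$ and $r=0$, $r=d$, or $r\ge d+2$. We derive both directions of this known theorem from one formula for the inner product of two rows of a matricization. The proof uses no exterior algebra and no induction, and no sign has to be determined. We also prove in a few lines that, for $2\le d\le n$, best antisymmetric approximation of multilinear rank at most $d$ reduces to best unstructured rank-$1$ approximation.
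\end{abstract}

\section{Introduction}

Let $\calA\in\R^{n\times\cdots\times n}$ be a tensor of order $d\ge2$. It is \emph{antisymmetric} if exchanging any two indices reverses the sign of the entry. Entries with a repeated index are then zero. The basic examples are the Slater determinants
\[
 x_1\wedge\cdots\wedge x_d:=\sum_{\pi\in S_d}\operatorname{sign}(\pi)\,x_{\pi(1)}\otimes\cdots\otimes x_{\pi(d)},
 \qquad x_1,\dots,x_d\in\R^n.
\]
In quantum chemistry, $\calA$ describes $d$ fermions, and its multilinear rank is the number of orbitals needed to represent it.

The subject of this note is the rank theorem of Begovi\'c Kova\v{c} and Kressner \cite[Theorem 2.2 and Corollary 2.3]{BK}: for $d\ge3$, the multilinear ranks that occur are the integers $r\le n$ among
\[
 0,\ d,\ d+2,\ d+3,\ \dots
\]
Their proof tracks the signs of permutations to produce a linear relation between the rows of a matricization when $n=d+1$. It then gives separate examples for $n=d$ and $n\ge d+2$, and passes to general $r$ by a Tucker decomposition.

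The result has a longer history in other terminology. The exclusion of $d+1$ is stated by Ando \cite{Ando}, and several proofs are given in \cite{ZK,ZM}. The shortest earlier proof of the whole statement that we know is due to Madsen and Swann \cite[Proposition 2.6]{MS}. They exclude $d+1$ by Hodge duality. For existence they use three constructions, each of which has to be non-degenerate: one from symplectic forms for $d=3$ and odd dimension, a direct sum for $d=3$ and even dimension, and a wedge product for an induction on $d$.

The Hodge argument by itself is already brief. Our simplification is that a single observation settles both exclusion and existence, with one family of examples. If the rows of a matricization are orthogonal, its rank is just the number of indices that occur in nonzero entries. Orthogonality can always be arranged, and it is incompatible with exactly $d+1$ indices. Conversely, intervals of $d$ indices shifted by steps of two or three give orthogonal rows, and every integer from $2$ on is a sum of twos and threes.

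The ingredients are not new. Orthogonal rows are the all-orthogonality of the higher-order singular value decomposition \cite{DDV}. In physics they correspond to natural orbitals, which are well known to constrain the entries \cite{Schilling}, so we claim no priority for using them to exclude $d+1$. That index sets differing in at least two places give orthogonal rows is the principle of free supports \cite{Franz,vdB}. Intervals of indices, in all $n$ cyclic positions, are used in \cite{BK}, and particular chains of overlapping intervals appear in \cite[Example 3]{ZM}. What we offer is the proof obtained by combining these ideas with steps of two and three.

Section~\ref{sec:rank} contains this proof. Section~\ref{sec:approx} treats the other structural theorem of \cite{BK}, on approximation with multilinear rank $d$, and corrects a constant in its statement. The algorithms of \cite{BK} and their convergence are not discussed.

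\section{Multilinear rank}\label{sec:rank}

We use the standard notation of \cite{KB}. The matricization $\bfA_{(1)}\in\R^{n\times n^{d-1}}$ has the entries $\calA(k,i_2,\dots,i_d)$ in its $k$th row. By antisymmetry, the other matricizations have the same columns up to order and sign. Their common rank is the \emph{multilinear rank} of $\calA$.

For a set $I\subseteq\{1,\dots,n\}$ of $d$ indices, let $a_I$ be the entry of $\calA$ at these indices in increasing order. The numbers $a_I$ can be prescribed freely and determine $\calA$. The \emph{support} of $\calA$ is the family of sets $I$ with $a_I\ne0$, and $K(\calA)$ denotes the union of these sets.

\begin{lemma}\label{lem:rows}
Let $\calA$ be antisymmetric of order $d\ge2$. For $k\ne\ell$, rows $k$ and $\ell$ of $\bfA_{(1)}$ have the inner product
\begin{equation}\label{eq:rows}
 (d-1)!\sum_J \pm\, a_{J\cup\{k\}}\,a_{J\cup\{\ell\}},
\end{equation}
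where $J$ runs over the sets of $d-1$ indices that contain neither $k$ nor $\ell$. If all these inner products vanish, the multilinear rank of $\calA$ is $|K(\calA)|$.
\end{lemma}

\begin{proof}
The product $\calA(k,i_2,\dots,i_d)\,\calA(\ell,i_2,\dots,i_d)$ vanishes unless $i_2,\dots,i_d$ form such a set $J$. It is the same for all $(d-1)!$ orderings of $J$, because both factors change sign together. This gives \eqref{eq:rows}. The rank of a matrix with orthogonal rows is the number of its nonzero rows, and row $k$ is nonzero exactly when $k\in K(\calA)$.
\end{proof}

\subsection{The attainable ranks}

\begin{theorem}\label{thm:rank}
Let $d\ge3$. An antisymmetric tensor $\calA\in\R^{n\times\cdots\times n}$ of order $d$ and multilinear rank $r$ exists if and only if $r\le n$ and $r=0$, $r=d$, or $r\ge d+2$. In particular, the largest attainable multilinear rank is
\begin{itemize}
\item[(i)] $0$ if $n<d$;
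\item[(ii)] $d$ if $n=d$ or $n=d+1$;
\item[(iii)] $n$ if $n\ge d+2$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Necessity.} Clearly $r\le n$. Choose an orthogonal matrix $Q$ of eigenvectors of $\bfA_{(1)}\bfA_{(1)}^T$. The tensor $\calT=\calA\times_1Q^T\cdots\times_dQ^T$ is antisymmetric, and
\[
 \bfT_{(1)}=Q^T\bfA_{(1)}(Q\otimes\cdots\otimes Q)
\]
has rank $r$ and orthogonal rows. Hence $K=K(\calT)$ has $r$ elements. As $K$ is a union of $d$-element sets, $r=0$ or $r\ge d$.

If $r=d+1$, the support of $\calT$ has at least two members, say $K\setminus\{k\}$ and $K\setminus\{\ell\}$. Then the sum \eqref{eq:rows} for $\calT$ has exactly one nonzero term, the one with $J=K\setminus\{k,\ell\}$. This contradicts the orthogonality of rows $k$ and $\ell$.

\emph{Sufficiency.} For $r=0$ take $\calA=0$. Otherwise, write $r-d$ as a sum of twos and threes (the empty sum if $r=d$), with partial sums $0=s_0<\cdots<s_m=r-d$. Set $a_I=1$ on the intervals
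\[
 I=\{s_p+1,\dots,s_p+d\},\qquad p=0,\dots,m,
\]
and $a_I=0$ otherwise. The steps are at least $2$, so no two intervals share $d-1$ indices, and every term of \eqref{eq:rows} vanishes. The steps are at most $3\le d$, so $K(\calA)=\{1,\dots,r\}$. By Lemma~\ref{lem:rows}, the multilinear rank is $r$.
\end{proof}

For example, $d=3$ and $r=8$ give $r-d=2+3$ and the support $\{1,2,3\}$, $\{3,4,5\}$, $\{6,7,8\}$. The assumption $d\ge3$ serves only to allow a step of three. For $d=2$, steps of two produce the even ranks of skew-symmetric matrices.

\section{Approximation of multilinear rank $d$}\label{sec:approx}

Let $\|\cdot\|$ be the Frobenius norm, and abbreviate
\[
 \calA[v_1,\dots,v_d]=\calA\times_1v_1^T\cdots\times_dv_d^T.
\]
This expression is linear in each argument. It changes sign when two arguments are exchanged, so it vanishes when two of them coincide. By compactness, the maximum
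\begin{equation}\label{eq:sigma}
 \sigma=\max\big\{|\calA[v_1,\dots,v_d]|:\ \|v_1\|=\cdots=\|v_d\|=1\big\}
\end{equation}
is attained.

The next statement is \cite[Theorem 4.2]{BK} with the corrected constant, together with the fact that \emph{every} maximizer is orthonormal. Such automatic orthogonality has been observed for alternating iterations in \cite[Section II.A]{ZK} and \cite[Lemma 4.3]{BK}. In place of the QR decomposition and multilinear expansion of \cite{BK}, the proof takes a single Gram--Schmidt step, as in the usual proof of Hadamard's inequality.

\begin{theorem}\label{thm:approx}
Let $\calA\in\R^{n\times\cdots\times n}$ be antisymmetric of order $d$, with $2\le d\le n$. Then
\begin{equation}\label{eq:max}
 \max_U\|\calA\times_1U^T\cdots\times_dU^T\|
 =\sqrt{d!}\,\max_U|\calA[u_1,\dots,u_d]|
 =\sqrt{d!}\,\sigma,
\end{equation}
where $U=[u_1,\dots,u_d]\in\R^{n\times d}$ ranges over the matrices with orthonormal columns. If $\calA\ne0$, every maximizer in \eqref{eq:sigma} is orthonormal.
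\end{theorem}

\begin{proof}
The tensor $\calA\times_1U^T\cdots\times_dU^T$ has the entries $\calA[u_{i_1},\dots,u_{i_d}]$. The $d!$ entries with distinct indices equal $\pm\calA[u_1,\dots,u_d]$ and the others vanish. This gives the first equality.

The second is trivial for $\calA=0$. Otherwise $\sigma>0$. Take a maximizer $v_1,\dots,v_d$ in \eqref{eq:sigma}, and let $c=v_\mu^Tv_\nu$ with $\mu\ne\nu$. Replacing $v_\mu$ by $v_\mu-cv_\nu$ does not change $\calA[v_1,\dots,v_d]$. By the definition of $\sigma$,
\[
 \sigma\le\sigma\|v_\mu-cv_\nu\|=\sigma\sqrt{1-c^2}.
\]
Thus $c=0$. The maximizer is orthonormal, and the second equality follows.
\end{proof}

\begin{remark}
In the arXiv version of \cite{BK}, the factor in \eqref{eq:max} is printed as $d!$. That is the factor relating the squares of the maxima. For $n=d=2$ and $\calA=e_1\wedge e_2$, the left-hand side is $\sqrt2$ and $\sigma=1$.
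\end{remark}

\begin{corollary}
In the setting of Theorem~\ref{thm:approx}, let $\calA\ne0$, and let $\alpha v_1\otimes\cdots\otimes v_d$, with unit vectors $v_\mu$, be a best rank-$1$ approximation of $\calA$. Then $\alpha v_1\wedge\cdots\wedge v_d$ is a best approximation of $\calA$ among antisymmetric tensors of multilinear rank at most $d$.
\end{corollary}

\begin{proof}
Every such tensor has the form $\calS\times_1U\cdots\times_dU$ with $U$ as in Theorem~\ref{thm:approx}, since its matricizations share one column space. For fixed $U$, orthogonal projection shows that the best choice is $\calS=\calA\times_1U^T\cdots\times_dU^T$, with squared error $\|\calA\|^2-\|\calS\|^2$. By \eqref{eq:max}, this is at least $\|\calA\|^2-d!\,\sigma^2$.

In the same way, optimality of the rank-$1$ approximation means that $\alpha=\calA[v_1,\dots,v_d]$ and $|\alpha|=\sigma$. By Theorem~\ref{thm:approx}, we may therefore take $U=[v_1,\dots,v_d]$. The resulting projection is $\alpha v_1\wedge\cdots\wedge v_d$, and it attains the bound.
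\end{proof}

\section{Conclusions}

For real antisymmetric tensors of order $d\ge3$, the attainable multilinear ranks have been found by counting the indices in a support. Formula \eqref{eq:rows} has a single nonzero term when there are $d+1$ indices, which excludes that rank. It has none for intervals shifted by two or three, which realizes all the remaining ranks from $d$ to $n$. For $2\le d\le n$, the reduction of rank-$d$ approximation to rank-$1$ approximation requires only one application of Pythagoras' theorem and a count of entries.

\end{document}
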